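# Optimal Radius Bounds for Tree Embedding with a Margin: Two Phase Transitions in Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Every tree can be placed in hyperbolic space so that a distance threshold separates its edges from its non-edges. The radius of this placement matters, because it enters generalization error bounds and determines the numerical precision. The standard construction has a radius at least proportional to the tree's diameter. However, it preserves all distances, whereas graph embedding only asks for adjacency. In this paper, we determine the radius that adjacency requires. Under the margin condition of Suzuki et al. (2021), the optimal radius of every $n$-vertex tree in dimension $D$ is $\Theta(1+(\ln n)/D)$, whatever the tree's shape. We then require non-edges to be longer than edges by a prescribed gap $g$, and find phase transitions at $g=\ln 2$ and $g=\ln 4$. In unrestricted dimension, the worst-case radius passes through the five orders $1$, $\ln\ln n$, $\ln n$, $\ln^2 n$ and $n$ as $g$ increases. The second and fourth occur exactly at the transitions. Above $\ln 2$, no dimension improves on the hyperbolic plane by more than a constant factor.

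## 1 Introduction

Graph embedding assigns points to vertices so that adjacent vertices are close and the others are far apart. *Linear graph embedding (LGE)* uses Euclidean or inner product space, and *hyperbolic graph embedding (HGE)* uses hyperbolic space [3]. Suzuki et al. [1] compared the two on trees. On the bias side, they showed that some ball of the hyperbolic plane separates a given tree's edges from its non-edges with a margin. On the variance side, they gave an error bound exponential in that ball's radius $R$. Later work [2] made the dependence on $R$ polynomial. This leaves a question about the other half of the argument: **how large does $R$ have to be?**

The radius in [1] comes from Sarkar's low-distortion embedding [4]. For a tree of diameter $\ell$, it has order $\ell\ln\deg_{\max}$. Sala et al. [5] obtained $O(\ell(1+(\ln\deg_{\max})/D))$ in dimension $D$, and proved that low distortion forces the linear dependence on $\ell$. Their lower bound does not apply to the margin condition, which ignores the difference between graph distances two and one hundred.

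Weaker requirements have also been studied. Eppstein and Goodrich [6] gave succinct hyperbolic drawings for greedy routing, which need not separate edges from non-edges. Bläsius et al. [7] studied how the dimension of a threshold representation depends on the threshold, and Altschuler et al. [8] studied the dimension needed for trees in normed spaces. Gromov's local-to-global principle [9] implies that a sufficiently large gap forces a radius linear in $\ell$. To our knowledge, neither the optimal radius nor its dependence on the gap has been determined.

We determine both by tracking the heights of the vertices in the upper half-space model. Our lower bounds come from two inequalities between the heights of a vertex and its neighbors. Our upper bounds use weighted Euclidean layouts, a change of variables familiar from random graphs [11]. The constructions borrow heavy paths [10], as does [6], orthogonal directions for different paths [12], dimension reduction in the horizontal coordinates [13], and random Fourier features [14].

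This paper makes three contributions:

- We determine the optimal radius under the margin condition of [1], up to absolute constants, for every tree and every dimension.
- We find the five regimes of the worst-case radius, the scaling window around $\ln 4$, and the exact leading constant above $\ln 4$.
- We show that, at the optimal radii, the radius-dependent factor in the bound of [1] is $\exp\Theta(1+(\ln n)/D)$ in the worst case for both hyperbolic and inner product space.

## 2 Preliminary

**Notation** Throughout, $T=(\mathcal V,\mathcal E)$ is a tree with $n\ge3$ vertices and diameter $\ell$. A *non-edge* is a pair of distinct non-adjacent vertices. We write $\|\cdot\|$ for the Euclidean norm and $(x)_+:=\max\{x,0\}$. The notation $F\asymp G$ means that $F/G$ lies between two positive constants for all sufficiently large $n$.

### 2.1 Embedding spaces

For $D\ge2$, let $\mathbb L^D$ be $D$-dimensional hyperbolic space of curvature $-1$, with distance $\Delta$. Let $\mathbb I^D$ be $\mathbb R^D$ with its inner product. As in [1], their dissimilarity functions are $\delta_{\mathbb L^D}:=\Delta^2$ and $\delta_{\mathbb I^D}(z,z'):=-z^\top z'$. Representations $(z_v)_{v\in\mathcal V}$ have *radius* $R$ if they lie within distance $R$ of the origin. In $\mathbb L^D$, any point can serve as the origin.

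### 2.2 Margin and gap

The *margin condition* [1, Eq. (24)] in a space $\mathcal Z$ asks for some $\theta\in\mathbb R$ such that

$$\delta_{\mathcal Z}(z_u,z_v)\le\theta-1\ \text{ on edges},\qquad \delta_{\mathcal Z}(z_u,z_v)\ge\theta+1\ \text{ on non-edges}.\tag{1}$$

Such representations attain the minimum expected risk in the negative sampling model of [1, Section 4]. We denote the infimum of their radii by $R^*_{\mathcal Z}(T)$. To see the role of curvature, we also measure separation in the distance itself.

**Definition 1.** Representations in $\mathbb L^D$ have *gap* $g>0$ if, for some threshold $t>0$,

$$\Delta(z_u,z_v)\le t\ \text{ on edges},\qquad \Delta(z_u,z_v)\ge t+g\ \text{ on non-edges}.\tag{2}$$

Let $R_D(T,g)$ be the infimum of their radii, and let $R_D(n,g)$ be its maximum over $n$-vertex trees.

The quantity $R_D(n,g)$ is nondecreasing in $n$ and $g$, and nonincreasing in $D$. If edge probabilities are logistic in the distance, as in [3], the gap is proportional to the guaranteed difference in log-odds between edges and non-edges.

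## 3 Radius Bounds for Tree Embedding

### 3.1 Main Result: Five Regimes of the Radius

We state the main theorem and then interpret it. All proofs are in the supplementary materials. For $g\ge\ln4$, define $\kappa(g):=\operatorname{arcosh}(e^{g/2}/2)$.

**Theorem 1.** *Fix $g>0$. The following hold uniformly in $D\ge2$, with constants depending only on $g$.*

**(a)** *If $g<\ln2$, then $R_D(T,g)\asymp1+(\ln n)/D$ for every tree $T$.*

**(b)** *If $g=\ln2$, then $R_D(n,g)=\Omega(\ln\ln n)$. Moreover, $R_D(n,g)\asymp\ln\ln n$ for $D\ge C\ln^5n$, where $C$ is an absolute constant.*

**(c)** *If $\ln2<g<\ln4$, then $R_D(n,g)\asymp\ln n$.*

**(d)** *If $g=\ln4$, then $R_D(n,g)\asymp\ln^2n$.*

**(e)** *If $g>\ln4$, then $R_D(T,g)=\kappa(g)\ell+O(\ln n)$ for every tree $T$. In particular, $R_D(n,g)=\kappa(g)n+O(\ln n)$.*

**Remark 1.** Horospheres explain the two critical values. For large $t$, a gap $g$ on a horosphere corresponds to a ratio $e^{g/2}$ of Euclidean distances. As a star grows, its best Euclidean ratio tends to $\sqrt2$. Beyond that ratio, vertices of high degree push a child to a deeper horosphere. The best Euclidean ratio for a path is $2$. Beyond that ratio, even a path must descend at a constant rate.

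**Remark 2.** At $g=\ln4$, a path can almost follow a horosphere, but once it starts to descend it cannot level off. Branching starts a descent, and a following path of length $L$ then costs $\Omega(\ln L)$. A tree can repeat this $\Omega(\ln n)$ times with $L$ of order $\sqrt n$, which explains (d).

**Remark 3.** The upper bounds in (c)–(e) are explicit constructions in $\mathbb L^2$. The proof also shows that, for fixed $D$ and any fixed $g<\ln4$, every tree has optimal radius $\Theta(\ln n)$. Thus the transition at $\ln2$ is a high-dimensional phenomenon.

The next theorem describes how (c) turns into (d) and (e). We use the convention $1/0=\infty$.

**Theorem 2.** *Uniformly in $1\le g\le2$ and $D\ge2$, with absolute constants,*

$$R_D(n,g)\asymp\ln n\cdot\ln\min\Big\{n,\frac1{(\ln4-g)_+}\Big\}+n\sqrt{(g-\ln4)_+}.$$

### 3.2 Optimal Radius under the Margin Condition

Condition (1) concerns squared distances, so a small gap suffices for it.

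**Corollary 1.** *For every tree $T$ and every $D\ge2$, we have $R^*_{\mathbb L^D}(T)\asymp1+(\ln n)/D$, with absolute constants.*

**Remark 4.** For trees of diameter $n^{\Omega(1)}$, this improves the radii in [1, 4, 5] exponentially. Points within radius $R$ in the Poincaré disk can be rounded to $O(R+1)$ bits with a small constant hyperbolic error. Hence $O(\ln n)$ bits per coordinate suffice to rank every vertex's neighbors ahead of its non-neighbors, for any tree.

## 4 Comparison between LGE and HGE

The Rademacher term of the error bound in [1] depends on the radius through $\omega_{\mathbb L^D}(R)=\cosh2R$ or $\omega_{\mathbb I^D}(R)=4R^2$. At equal radii, this favors LGE. We instead compare the factors at the radii that the two spaces need in order to satisfy (1).

Euclidean distance cannot satisfy (1) for a star with more than $3^D$ leaves, by a volume argument. Inner products are more expressive: three dimensions represent every tree [17]. The following transformation, related to the conversion of disks into vectors in [18], also controls the radius.

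**Proposition 1.** *If $T$ has representations in $\mathbb L^D$ with gap $g$ and radius $R$, then*

$$R^*_{\mathbb I^{D+1}}(T)\le\frac{2\cosh^2R}{\sqrt{\cosh g-1}}.$$

**Corollary 2.** *For $D\ge3$ and both $\mathcal Z=\mathbb L^D$ and $\mathcal Z=\mathbb I^D$,*

$$\max_{T:\,|\mathcal V|=n}\ \ln\omega_{\mathcal Z}\big(R^*_{\mathcal Z}(T)\big)\asymp1+\frac{\ln n}D.$$

**Remark 5.** The exponential factor for HGE is therefore polynomial in $n$ on every tree, once the radius is chosen well. Corollary 2 compares these factors only. It does not assert that the two methods have equal generalization errors.

## 5 Conclusion

Under the margin condition, the optimal hyperbolic radius of a tree depends, up to constants, only on its size and the dimension. Larger gaps change this twice: above $\ln2$, additional dimensions no longer reduce the worst-case order, and above $\ln4$, the diameter enters linearly.

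At exactly $g=\ln2$, we have not determined the order when $D$ grows with $n$ but stays below $\ln^5n$. Also, our constructions take the tree as input, so they do not show that gradient methods find representations of optimal radius.

# Supplementary Materials

## A Notation

In a rooted tree, $|v|$ is the depth of $v$, $v^-$ is its parent, and $T_v$ is its subtree, which has $s_v$ vertices. A sum over $y\preceq v$ runs over the non-root vertices on the path from the root to $v$, including $v$.

Each non-leaf has one *heavy* child, chosen to have a largest subtree. Its other children are *light*, and satisfy $s_v\le s_{v^-}/2$. The edges to heavy children partition the vertices into *heavy paths*.

For a point $p$ of the upper half-space model with last coordinate $p^{(D)}>0$, put $q(p):=(p^{(D)})^{-1/2}$. We use the standard formulas

$$2\sinh\frac{\Delta(p,p')}2=\|p-p'\|\,q(p)q(p'),\qquad \Delta(p,p')\ge2\Big|\ln\frac{q(p)}{q(p')}\Big|.\tag{3}$$

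**Definition 2.** A *$\Lambda$-layout* in $\mathbb R^d$ consists of positions $x_v\in\mathbb R^d$ and weights $w_v\in(0,1]$ such that

$$\|x_u-x_v\|\le w_uw_v\ \text{ on edges},\qquad\|x_u-x_v\|\ge\Lambda w_uw_v\ \text{ on non-edges}.$$

These inequalities are preserved by translations and by the scaling $(x,w)\mapsto(c^2x,cw)$.

## B Proof of Theorem 1

We state five lemmas, deduce the theorem, and then prove the lemmas. The first contains all the lower bounds.

**Lemma 1.** *Suppose that $T$ has representations in $\mathbb L^D$ with gap $g$ and radius $R$.*

**(a)** *We have $R\ge\max\{g/2,\ D^{-1}\ln(n/2)-\ln(1+1/g)\}$.*

**(b)** *If $T$ is the complete $k$-ary tree of height $H$, with $k\ge2$, then*
$$2R\ge H\ln\Big[\Big(1-\frac1k\Big)\frac{e^g}2\big(1+2(1-e^{-g})e^{-2R}\big)\Big].$$

**(c)** *If $T$ is the complete ternary tree of height $H$ with each edge replaced by a path of $L$ edges, and $g\ge\ln4-(2L+6)^{-2}$, then $2R\ge H\ln(1+L/4)$.*

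**(d)** *If $g>\ln4$, then $R\ge(\ell-1)\kappa(g)-\ln2$.*

The second turns layouts into hyperbolic representations.

**Lemma 2.** *Let $0<\delta\le1$, $X\ge1$ and $\Lambda\ge(1+\delta)e^{g/2}$. Suppose that a $\Lambda$-layout in $\mathbb R^d$ has $\|x_v\|\le X$ and $w_v\ge1/\sigma$ for all $v$, and $w_u/w_v\le\rho$ for all adjacent $u,v$. Then there are representations in $\mathbb L^{d+1}$ with gap $g$, threshold $t\ge2$, and radius $\ln(12\rho X\sigma^2/\delta)$.*

The remaining three construct layouts.

**Lemma 3.** *Choose parameters in either of two ways:*

- *(I) $\Lambda=2(1-1/N)$, $\psi=0$ and $A=N$, for an integer $N\ge2$;*
- *(II) $\Lambda=2\cosh\psi$ and $A=\min\{n,(1-e^{-2\psi})^{-1}\}$, for some $\psi>0$.*

*Put $\mu:=\max\{2,\Lambda\}$ and $K:=4\mu$. Every rooted tree $U$ with $s\le n$ vertices and height $H$ has a $\Lambda$-layout in $[0,4]$ with the following properties. The root has position $0$ and weight $1$, and all other weights are at most $1/\mu$. Adjacent weights have ratio at most $Kn$. All weights are at least $1/\sigma(U)$, where*
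$$\sigma(U):=s\,e^{\psi H}(AK)^{1+\log_2s}.$$

**Lemma 4.** *For each $1<\Lambda<\sqrt2$ there is a constant $C$ with the following property. For every integer $b\ge1$, every $n$-vertex tree has a $\Lambda$-layout in dimension at most $Cb$ in which $\|x_v\|$ and $1/w_v$ are at most $Cn^{C/b}$.*

**Lemma 5.** *Let $\eta:=1/(20\log_2n)$. Every $n$-vertex tree has a $\sqrt2(1+\eta^2/40)$-layout in dimension $O(\ln^5n)$ with $\|x_v\|\le4/\eta$ and $w_v\ge1/2$.*

*Proof of Theorem 1.* **Upper bounds.** Root $T$ at a center, so that its height is at most $(\ell+1)/2$. Whenever $\Lambda\ge(1+\delta)e^{g/2}$, Lemmas 2 and 3 give

$$R_2(T,g)\le\psi(\ell+1)+2(1+\log_2n)\ln(AK)+\ln(48Kn^3/\delta).$$

If $\varepsilon:=\ln4-g>0$, use (I) with $N=\lceil8/\varepsilon\rceil$ and $\delta=\varepsilon/4$. This is allowed because $\Lambda\ge2e^{-\varepsilon/4}=e^{g/2}e^{\varepsilon/4}$. With an absolute constant, we obtain

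$$R_2(T,g)=O\big(\ln n\cdot\ln(4/\varepsilon)\big).\tag{4}$$

If $g\ge\ln4$, use (II) with $\psi=\kappa(g)+2/n$ and $\delta=n^{-2}$. This is allowed because $\Lambda\ge e^{g/2}\cosh(2/n)$. We obtain

$$R_2(T,g)\le\kappa(g)\ell+C_g\ln n\cdot\ln(2A),\tag{5}$$

where $C_g$ is bounded for $\ln4\le g\le2$. We always have $A\le n$, and $A\le(1-e^{-2\kappa(g)})^{-1}$ when $g>\ln4$. This proves the upper bounds in (c)–(e).

For (a), fix $\Lambda\in(e^{g/2},\sqrt2)$ and let $C$ be the constant of Lemma 4. If $D\ge C+1$, apply Lemmas 4 and 2 with $b=\lfloor(D-1)/C\rfloor$ and $\rho=\sigma$. The radius is $O(1+(\ln n)/b)$. For smaller $D$, use (4).

For (b), Lemmas 5 and 2 give radius $3\ln\ln n+O(1)$.

**Lower bounds.** Part (a) follows from Lemma 1(a), and part (e) from Lemma 1(d).

The complete $k$-ary tree of height $H=\lfloor\log_k(n/2)\rfloor$ has at most $n$ vertices. For (c), apply Lemma 1(b) to it, with a constant $k$ such that $(1-1/k)e^g>2$.

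For (b), take $k=\lceil\ln n\rceil$ and suppose that $R\le\frac13\ln\ln n$. For large $n$, the bracket in Lemma 1(b) is at least $1+\frac12(\ln n)^{-2/3}$. Hence $R=\Omega((\ln n)^{1/3}/\ln\ln n)$, a contradiction.

Finally, let $400\le m\le n$ and $g\ge\ln4-1/m$. Put $L=\lfloor\sqrt m/4\rfloor$ and $H=\lfloor\log_3(n/(2L))\rfloor$. The tree in Lemma 1(c) has at most $2L3^H\le n$ vertices, and $(2L+6)^2\le m$. Therefore

$$R_D(n,g)=\Omega(\ln n\cdot\ln m),\tag{6}$$

with an absolute constant. Taking $m=n$ proves (d). $\square$

*Proof of Lemma 1.* **(a)** There is a non-edge, so $t+g\le2R$. The tree has an independent set of size at least $n/2$, whose representations are $g$-separated. The exponential map at the origin is $(\sinh R)/R$-Lipschitz on the Euclidean ball of radius $R$. Comparing volumes in that ball gives

$$n/2\le(1+2\sinh R/g)^D\le\big((1+1/g)e^R\big)^D.$$

For the remaining parts, let $p_v$ be the half-space coordinates of $z_v$ and put $q_v:=q(p_v)$. By (3), $q_u/q_v\le e^R$ for all $u,v$. Define

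$$S:=2\sinh\frac t2,\qquad\Gamma:=\frac{\sinh((t+g)/2)}{\sinh(t/2)}\ge e^{g/2}\big(1+(1-e^{-g})e^{-t}\big).$$

Then $\|p_u-p_v\|q_uq_v$ is at most $S$ on edges and at least $\Gamma S$ on non-edges.

If $u,v$ are distinct neighbors of $h$, the Euclidean triangle inequality gives $\Gamma/(q_uq_v)\le1/(q_uq_h)+1/(q_hq_v)$. This is a form of Ptolemy's inequality, and it reads

$$q_u+q_v\ge\Gamma q_h.\tag{7}$$

If $u_1,\dots,u_k$ are distinct neighbors of $h$, put $Q_i:=q_{u_i}^2$ and $a_i:=p_{u_i}-p_h$. Then

$$\binom k2\Gamma^2S^2\le\sum_{i<j}Q_iQ_j\|a_i-a_j\|^2=\Big(\sum_iQ_i\Big)\Big(\sum_iQ_i\|a_i\|^2\Big)-\Big\|\sum_iQ_ia_i\Big\|^2\le\frac{kS^2}{q_h^2}\sum_iQ_i.$$

Consequently,

$$\max_i\frac{q_{u_i}^2}{q_h^2}\ge\Big(1-\frac1k\Big)\frac{\Gamma^2}2.\tag{8}$$

**(b)** Descend from the root to a leaf, always choosing the child given by (8). Overall, $q^2$ grows by a factor of at most $e^{2R}$. The lower bound on $\Gamma$ and $t\le2R$ give the claim.

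**(c)** Put $\varepsilon:=(2L+6)^{-2}\le1/64$, so that $\Gamma\ge2-\varepsilon$. At a branching vertex $v_0$, inequality (8) with $k=3$ gives a child $v_1$ with $q_{v_1}/q_{v_0}\ge\Gamma/\sqrt3\ge9/8$. Continue along the subdivided edge $v_0,\dots,v_L$, and put $r_i:=q_{v_i}/q_{v_{i-1}}$.

We claim that $r_i\ge1+1/(2i+6)$. This holds for $i=1$. If it holds for some $i<L$, then (7) gives

$$r_{i+1}\ge2-\varepsilon-\frac1{r_i}\ge1+\frac1{2i+7}-\varepsilon\ge1+\frac1{2i+8}.$$

Thus $q_{v_L}^2/q_{v_0}^2\ge\prod_{i=1}^L(1+\frac1{i+3})=1+L/4$. Repeating this $H$ times proves the claim.

**(d)** Let $v_0,\dots,v_\ell$ be a longest path, and write $\kappa=\kappa(g)$. After an isometry, $q_{v_1}\ge q_{v_0}$. The ratios $r_i$, defined as above, satisfy $r_1\ge1$ and $r_{i+1}\ge2\cosh\kappa-1/r_i$. The ratios of $c_i:=\cosh((i-\frac12)\kappa)$ satisfy both relations with equality. Since $r\mapsto2\cosh\kappa-1/r$ is increasing,

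$$e^R\ge q_{v_\ell}/q_{v_0}\ge c_\ell/c_0\ge e^{(\ell-1)\kappa}/2.\qquad\square$$

*Proof of Lemma 2.* Put $S:=4\rho/\delta$ and $p_v:=(x_v,w_v^2/S)$. By (3),

$$4\sinh^2\frac{\Delta(p_u,p_v)}2=S^2\frac{\|x_u-x_v\|^2}{w_u^2w_v^2}+\Big(\frac{w_u}{w_v}-\frac{w_v}{w_u}\Big)^2.$$

Define $t$ by $2\sinh(t/2)=S+\rho$. Then $t\ge2$, edges have length at most $t$, and $e^{t/2}\le S+\rho+1\le(1+\delta)S$. On a non-edge, $e^{\Delta/2}\ge\Lambda S\ge e^{(t+g)/2}$.

Take $o=(0,X)$ as the origin. With $y=w_v^2/S\le X$, we have

$$e^{\Delta(o,p_v)}\le2\cosh\Delta(o,p_v)=\frac{\|x_v\|^2+X^2+y^2}{Xy}\le3XS\sigma^2.\qquad\square$$

*Proof of Lemma 3.* **Step 1: paths with prescribed lower bounds on the weights.** Let $m\le n$ and $f_1,\dots,f_m>0$, and put $B:=A\sum_if_ie^{(i-1)\psi}$. We construct weights with $w_1=1$ such that:

- (P1) $w_i\ge f_i/B$ for all $i$, and $w_i\le1/\mu$ for $i\ge2$;
- (P2) consecutive weights have ratio in $[1/\mu,\mu]$;
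- (P3) the positions $x_1=0$, $x_{i+1}=x_i+w_iw_{i+1}$ give a $\Lambda$-layout of the path, with $x_m\le3$.

In case (II), take $w_i:=\sinh\psi/\sinh(i\psi)$. These weights decrease, $w_2=1/\Lambda$, and $w_i/w_{i+1}\le\Lambda$. Also,

$$1/w_i=e^{(i-1)\psi}\sum_{j=0}^{i-1}e^{-2j\psi}\le Ae^{(i-1)\psi}.$$

This proves (P1) and (P2). For $i<j$, telescoping gives

$$x_j-x_i=\sinh\psi\,\big(\coth(i\psi)-\coth(j\psi)\big)=w_iw_j\frac{\sinh((j-i)\psi)}{\sinh\psi}.$$

This is at least $\Lambda w_iw_j$ for $j\ge i+2$, and it also shows that $x_m<1$.

In case (I), put $\alpha:=1-1/N$ and

$$\tilde w_i:=B^{-1}\max_jf_j\alpha^{|i-j|},\qquad w_i:=\max\{1/i,\tilde w_i\}.$$

We have $\tilde w_i\le1/N$ and $\sum_i\tilde w_i\le2$. Hence $w_i=1/i$ for $i\le N$, and $w_i\le1/N$ afterwards. For $i\ge N-1$, the ratio $w_{i+1}/w_i$ lies in $[\alpha,1/\alpha]$. Properties (P1) and (P2) follow.

Let $j\ge i+2$. If $i\le N-2$, then $x_j-x_i\ge x_{i+2}-x_i=2w_iw_{i+2}\ge2w_iw_j$. Otherwise,

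$$x_j-x_i\ge w_iw_{i+1}+w_{j-1}w_j\ge\alpha(w_i^2+w_j^2)\ge\Lambda w_iw_j.$$

Finally, $x_m\le\sum_iw_i^2\le\pi^2/6+2/N<3$.

**Step 2: attaching subtrees.** We use induction on $s$, the case $s=1$ being trivial. Let $v_1,\dots,v_m$ be the heavy path starting at the root. Lay it out by Step 1 with

$$f_i:=1+K\sum_{u\text{ light child of }v_i}\sigma(T_u).$$

Each such $T_u$ has at most $s/2$ vertices and height at most $H-i$. Therefore

$$B\le Ae^{\psi H}\big(m+K(s-m)(AK)^{\log_2s}\big)\le\sigma(U).$$

Order the light children $u_1,u_2,\dots$ of $v=v_i$ by nonincreasing $\sigma(T_{u_j})$, and put $c_j:=w_v/(Kj)$. Insert the inductive layout of $T_{u_j}$ through the map

$$(x,w)\mapsto(x_v+w_vc_j+c_j^2x,\ c_jw).$$

The edge $vu_j$ satisfies its constraint with equality, and its weight ratio is $Kj\le Kn$. Since $Kj\sigma(T_{u_j})\le f_i$, all inserted weights are at least $w_v/f_i\ge1/B$. Every vertex $y$ inserted at $v$ satisfies

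$$w_y\le w_v/K,\qquad0\le x_y-x_v\le w_v^2\Big(\frac1K+\frac4{K^2}\Big)\le\frac{w_v^2}{2\mu}.\tag{9}$$

Thus all positions lie in $[0,4]$, and the bounds on the weights hold. Three kinds of non-edges remain.

1. For $v$ and $y\in T_{u_j}\setminus\{u_j\}$, we have $x_y-x_v\ge w_vc_j\ge\mu w_vw_y$.
2. For $y\in T_{u_j}$ and $y'\in T_{u_k}$ with $j<k$,
$$x_y-x_{y'}\ge K(k-j)c_jc_k-4c_k^2\ge(K-4)c_jc_k\ge\mu w_yw_{y'}.$$
3. Let $y$ be inserted at $v$, and let $y'$ either equal another path vertex $v'$ or be inserted at $v'$. By (P2) and (P3), $|x_v-x_{v'}|$ is at least each of $w_v^2/\mu$, $w_{v'}^2/\mu$ and $w_vw_{v'}$. The displacements in (9) have the same sign, so
$$|x_y-x_{y'}|\ge\tfrac12|x_v-x_{v'}|\ge\tfrac K2w_yw_{y'}.$$

In each case the coefficient is at least $\Lambda$. $\square$

*Proof of Lemma 4.* We first allow one unbounded coordinate $\tau$, called time. A *timed layout* consists of triples $(\tau_v,x_v,w_v)$, with $w_v\in(0,1]$, such that edges satisfy

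$$\|x_u-x_v\|^2+(\tau_u-\tau_v)^2\le w_u^2w_v^2,$$

and each non-edge satisfies $\|x_u-x_v\|\ge\Lambda w_uw_v$ or $|\tau_u-\tau_v|\ge8w_uw_v$. All constants below depend only on $\Lambda$.

**Step 1: trees with at most $2^b$ vertices at each depth.** Fix an integer $k$ with $2(1-1/k)>\Lambda^2$. Then fix an integer $m>16$ so large that $\nu:=\sqrt{(1+1/m)(1+2k^2/m^2)}$ is at most $2$ and

$$2(1-1/k)(1-16/m)^2(1-1/m)\ge\nu^2\Lambda^2.\tag{10}$$

Color each vertex by its index within its level and its depth modulo $2m^2$. Assign unit vectors to the at most $2m^22^b$ colors, with pairwise inner products at most $1/(2m^3)$ in absolute value. Random sign vectors achieve this in a dimension $d_1=O(b)$, by Hoeffding's inequality. Let $\xi_y$ be the vector of the color of $y$, and define

$$w_v:=\min\{|v|+1,k\}^{-1/2},\qquad\lambda_y:=w_yw_{y^-},\qquad a_v:=\sum_{y\preceq v}\Big(1-\frac{|v|-|y|}{m^2}\Big)_+\lambda_y\xi_y.$$

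With $\beta:=1/(m\nu)$, we claim that $(\beta|v|,\ a_v/\nu,\ w_v)$ is a timed layout.

Time separates the pairs whose depths differ by at least $16m$. For any other pair, $a_u-a_v$ involves at most $2m^2$ vertices, all of different colors. By Gershgorin's theorem, its squared norm is within a factor $1\pm1/m$ of the sum $\Sigma$ of its squared coefficients.

- For an edge $v^-v$, we have $\Sigma\le\lambda_v^2+m^{-2}$. Since $\lambda_v\ge1/k$, it follows that $\|a_v-a_{v^-}\|^2+m^{-2}\le\nu^2\lambda_v^2$, as required.
- If neither of $u,v$ is an ancestor of the other, then $\Sigma\ge\lambda_u^2+\lambda_v^2\ge w_u^4+w_v^4\ge2w_u^2w_v^2$.
- Suppose that $u$ is a non-adjacent ancestor of $v$. Let $y,y'$ be the first two vertices below $u$ on the way to $v$, and put $i=w_u^{-2}$. If $i\le k-2$, then $\lambda_y^2+\lambda_{y'}^2=2/(i(i+2))\ge2w_u^2w_v^2$. Otherwise this sum is at least $2/k^2\ge2(1-1/k)w_u^2w_v^2$. In both cases, $\Sigma\ge(1-16/m)^2(\lambda_y^2+\lambda_{y'}^2)$.

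Inequality (10) now proves the claim. Note also that $\|a_v\|\le m^2$.

**Step 2: arbitrary trees.** Put $C_0:=m^2+2$ and $C_1:=2C_0+2$. Fix $K>\max\{2C_1\sqrt k,\ 8/\beta,\ k\}$ such that $1-C_0\sqrt k/K\ge\Lambda/\sqrt2$, and put $p:=1+\log_2K$.

We prove by induction on $s$ that every rooted tree with $s$ vertices has a timed layout with positions in $\mathbb R^{d_1}\times\mathbb R^{b+1}$, root $(0,0,1)$, non-root weights at most $1/\sqrt2$, and

$$\tau_v\ge0,\qquad\|x_v\|\le C_0,\qquad w_v\ge k^{-1/2}s^{-p/b}.$$

The vertices with $s_v>2^{-b}s$ form a subtree containing the root, which we call the *block*. It has at most $2^b$ vertices at each depth. Lay it out by Step 1, with its last $b+1$ coordinates equal to zero.

For each vertex $u$ outside the block whose parent is in the block, put $c_u:=(s_u/s)^{1/b}/K$. We choose offsets $o_u\in\mathbb R^{b+1}$ such that

$$\|o_u\|=w_{u^-}c_u,\qquad\|o_u-o_{u'}\|\ge C_1\max\{c_u,c_{u'}\}^2\quad(u\ne u').\tag{11}$$

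Choose them in order of nonincreasing $c_u$. An earlier vertex $u'$ forbids a ball of radius $C_1c_{u'}^2$. If this ball meets the sphere of candidates for $o_u$, then that sphere has radius at least

$$c_{u'}/\sqrt k-C_1c_{u'}^2\ge c_{u'}/(2\sqrt k).$$

A ball of radius $r$ covers at most a fraction $r^b$ of the unit sphere in $\mathbb R^{b+1}$, by monotonicity of surface area for convex bodies. The total forbidden fraction is therefore at most $\sum_{u'}(2C_1\sqrt k/K)^bs_{u'}/s<1$. Hence (11) can be met.

Writing $v=u^-$, insert the inductive layout of $T_u$ through the map

$$(\tau,x,w)\mapsto\big(\tau_v+c_u^2\tau,\ \ x_v+(0,o_u)+c_u^2x,\ \ c_uw\big).$$

The edge $vu$ satisfies its constraint. Positions have norm at most $m^2+1/K+C_0/K^2\le C_0$. Since $(s_u/s)^{1/b}\le1/2$, we have $c_u\ge(s_u/s)^{p/b}$, which preserves the lower bound on the weights.

Vertices in different inserted subtrees $T_u,T_{u'}$ are at distance at least $2\max\{c_u,c_{u'}\}^2$, by (11), and this suffices. It remains to consider a non-edge between $y\in T_u$ and a block vertex $v'$.

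1. If $|v'|<|v|$, then $\tau_y-\tau_{v'}\ge\beta\ge8c_u$.
2. If $|v'|\ge|v|$ and $y\ne u$, the last $b+1$ coordinates give a distance of at least
$$w_vc_u-C_0c_u^2\ge\Lambda w_vc_u/\sqrt2\ge\Lambda w_{v'}w_y.$$
3. If $|v'|>|v|$ and $y=u$, then $\tau_{v'}-\tau_u\ge\beta\ge8c_u$.
4. If $|v'|=|v|$ and $y=u$, then $v'\ne v$, and $\|x_u-x_{v'}\|\ge\|x_v-x_{v'}\|\ge\Lambda/k\ge\Lambda c_u$.

This completes the induction.

**Step 3: folding time.** Put $P:=84n^{4/b}$. Draw $\alpha_1,\dots,\alpha_b$ independently and uniformly from $[1/2,1]$, and define

$$\gamma(\tau):=\frac P{\sqrt b}\big(e^{\mathrm i\alpha_j\tau/P}\big)_{j=1}^b\in\mathbb C^b.$$

This curve is $1$-Lipschitz and has norm $P$. If $|\tau-\tau'|\le P$, then $\|\gamma(\tau)-\gamma(\tau')\|\ge|\tau-\tau'|/4$.

If $|\tau-\tau'|>P$, each phase difference $\phi_j$ is uniform on an interval of length at least $1/2$. The set $\{\phi:|e^{\mathrm i\phi}-1|\le r\}$ has measure at most $\pi r$ per period, so it contains $\phi_j$ with probability at most $7r$. The event $\|\gamma(\tau)-\gamma(\tau')\|\le2$ requires $|e^{\mathrm i\phi_j}-1|\le3/P$ for at least $b/2$ indices. Its probability is therefore at most $2^b(21/P)^{b/2}=n^{-2}$.

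By a union bound, some choice of the $\alpha_j$ gives

$$\|\gamma(\tau_u)-\gamma(\tau_v)\|\ge\min\{|\tau_u-\tau_v|/4,\ 2\}\quad\text{for all }u,v.$$

The positions $(x_v,\gamma(\tau_v))$, with the same weights, form the required $\Lambda$-layout in dimension $d_1+3b+1$. $\square$

*Proof of Lemma 5.* Root the tree, and let $j(v)\le\log_2n$ be the number of light vertices $y\preceq v$. Put $w_v^2:=(1+\eta)^{-j(v)}\in[e^{-1/20},1]$. Assign orthonormal vectors to the heavy paths, and let $\xi_y$ be the vector of the path containing $y$. Define

$$x_v:=\sum_{y\preceq v}w_yw_{y^-}\xi_y.$$

The ratio $\zeta:=\|x_u-x_v\|^2/(w_uw_v)^2$ equals $1$ on edges. Non-edges fall into four cases.

- If $u,v$ are siblings with parent $h$, at least one is light. Thus $\zeta=w_h^2/w_u^2+w_h^2/w_v^2\ge2+\eta$.
- If $u=h^-$ and $v$ is a light child of $h$, the same formula gives $\zeta\ge(1+\eta)^{-1}+1+\eta\ge2+\eta^2/2$.
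- If $u=h^-$ and $v$ is the heavy child of $h$, then $\zeta=(1+w_h/w_u)^2\ge3$.
- If $u,v$ have graph distance at least three, then $\zeta\ge3e^{-1/10}>2.7$. No terms cancel, because no heavy path meets both branches below their lowest common ancestor.

Hence $\zeta\ge2+\eta^2/2$ on all non-edges.

Put $P:=4/\eta$. The Gaussian kernel is positive definite [15], so some Euclidean points have the squared distances $F(\|x_u-x_v\|^2)$, where $F(s):=P^2(1-e^{-s/P^2})$. Their diameter is at most $P$. The function $F$ is increasing, and $s(1-s/(2P^2))\le F(s)\le s$. For these points, edges have $\zeta\le1$, and non-edges have

$$\zeta\ge(2+\eta^2/2)(1-3\eta^2/32)\ge2+\eta^2/4.$$

By the Johnson–Lindenstrauss lemma [16], any $n$ Euclidean points can be mapped into dimension $O(\epsilon^{-2}\ln n)$ so that each squared distance is multiplied by a factor in $[1-\epsilon,1]$. Take $\epsilon=\eta^2/24$. Non-edges retain $\zeta\ge2+\eta^2/8\ge2(1+\eta^2/40)^2$. Translating one point to the origin completes the proof. $\square$

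## C Proof of Theorem 2

First let $1\le g\le\ln4$, and put $m:=\min\{n,1/(\ln4-g)\}$, which exceeds $2.5$. If $m<n$, the upper bound follows from (4). If $m=n$, it follows from (5) at gap $\ln4$ and monotonicity. The lower bound is (6) when $m\ge400$. For smaller $m$, it follows from Theorem 1(c) at gap $1$.

Now let $\ln4<g\le2$. Inequality (5) gives the upper bound $\kappa(g)n+O(\ln^2n)$. Theorem 1(d) gives the lower bound $\Omega(\ln^2n)$, and Lemma 1(d), applied to a path, gives the lower bound $(n-2)\kappa(g)-\ln2$. On this range, $\kappa(g)$ is within constant factors of $\sqrt{g-\ln4}$. $\square$

## D Proof of Corollary 1

Apply Theorem 1(a) with $g=1/2$. Its construction ends with Lemma 2, so the threshold satisfies $t\ge2$. Then $(t+1/2)^2\ge t^2+2$, and (1) holds with $\theta=t^2+1$.

Conversely, (1) forces $\theta\ge1$, so non-edges have length at least $\sqrt2$. The proof of Lemma 1(a) uses only the separation of non-edges, and therefore applies with $\sqrt2$ in place of $g$. $\square$

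## E Proofs of Proposition 1 and Corollary 2

*Proof of Proposition 1.* Use hyperboloid coordinates $z_v=(z_v^0,\bar z_v)$ about the origin. Then $1\le z_v^0\le\cosh R$, $\|\bar z_v\|\le z_v^0$, and $\cosh\Delta(z_u,z_v)=z_u^0z_v^0-\bar z_u^\top\bar z_v$. Put

$$c:=\frac{\cosh t+\cosh(t+g)}2\le\cosh2R,\qquad a_v:=\frac{(\bar z_v,\sqrt c)}{z_v^0}\in\mathbb R^{D+1}.$$

These vectors satisfy

$$a_u^\top a_v=1+\frac{c-\cosh\Delta(z_u,z_v)}{z_u^0z_v^0},\qquad\|a_v\|^2\le1+c\le2\cosh^2R.$$

Let $m_0:=(\cosh g-1)/(2\cosh^2R)$. Since $\cosh(t+g)-\cosh t\ge\cosh g-1$, the inner product is at least $1+m_0$ on edges and at most $1-m_0$ on non-edges. Dividing the vectors by $\sqrt{m_0}$ gives (1) with the stated radius. $\square$

*Proof of Corollary 2.* The hyperbolic case follows from Corollary 1. For $\mathbb I^D$, the upper bound follows from Proposition 1 and Theorem 1(a), applied in $\mathbb L^{D-1}$ with $g=1/2$.

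For the lower bound, take a path with $n\ge4$ vertices and representations of radius $R$ in $\mathbb I^D$ that satisfy (1). For any distinct $u,v$, some third vertex $y$ is adjacent to exactly one of them. Then $|(z_u-z_v)^\top z_y|\ge2$, so $\|z_u-z_v\|\ge2/R$. It follows that $R\ge1$ and, by comparing volumes, that $n\le(1+R^2)^D$. Hence

$$\omega_{\mathbb I^D}(R)=4R^2\ge2(1+R^2)\ge2n^{1/D}.\qquad\square$$
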